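# On the number of points at which the Kolmogorov supremum is ever attained

Claude

*Autonomous unpublished manuscript*

## Abstract

For independent $p$-vectors with a common continuous distribution function, we follow the point at which the one-sided Kolmogorov supremum is attained as observations are added. Each maximizer is represented by the smallest orthant enclosing the same observations. The number of different points met up to sample size $n$ is shown to be of exact order $(\log n)^3$, in mean and in probability, for every such distribution and with constants depending on $p$ alone. The number met between a sample size $\nu$ and an arbitrary random sample size $N_\nu$ is bounded in probability if and only if $(N_\nu-\nu)(\log\nu)^2/\nu$ is.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent $p$-vectors, $p\ge1$, with a common continuous distribution function (df) $F$. Applying each marginal df to its own coordinate gives vectors $Y_i$ in $E^p=[0,1]^p$ whose df $G$ has uniform marginals. We also write $G$ for their law. Vectors are ordered coordinatewise, and $D_t=\{y\in E^p:y\le t\}$. For a finite set $\omega\subset E^p$, let $\omega(B)=|\omega\cap B|$ and
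$$S_\omega(t)=\omega(D_t)-|\omega|\,G(t).\tag{1.1}$$
With $\omega_n=\{Y_1,\dots,Y_n\}$, the empirical process and its one-sided Kolmogorov supremum are
$$W_n(t)=n^{-1/2}S_{\omega_n}(t),\qquad W_n^+=\sup\{W_n(t):t\in E^p\}.\tag{1.2}$$

A *corner* of $\omega$ is the coordinatewise maximum of a non-empty subset of $\omega$. Let $T(\omega)$ be the set of corners, and $M(\omega)$ the set of corners at which $S_\omega$ attains its supremum. Almost surely, $M_n=M(\omega_n)$ is non-empty, and every maximizer of $W_n$ encloses the same observations as some member of $M_n$. If $p=1$, or if $G$ has a positive density, there are no other maximizers. Define
$$R(a,b)=\Big|\bigcup_{a\le k\le b}M_k\Big|,\qquad R_n=R(1,n).\tag{1.3}$$

Extending Pyke (1968), Sen (1971) showed that $W_{N_\nu}$ has the same weak limit as $W_\nu$ when $N_\nu/\nu$ converges in probability to a positive random variable. His main tool is that $n^{1/2}W_n^+$ is a submartingale, which he proves by evaluating $W_{k+1}$ at a maximizer $t_k^0$ of $W_k$.

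Take $t_k^0\in M_k$. The quantity discarded in that proof, $\sup S_{\omega_{k+1}}-S_{\omega_{k+1}}(t_k^0)$, lies in $[0,2]$ and vanishes if $t_k^0\in M_{k+1}$. Its expectations for $k<n$ add up to $n^{1/2}EW_n^+-EW_1^+$. Hence the expected number of times that the maximizer is displaced is at least a constant multiple of $n^{1/2}$. We ask how many *different* points it visits.

**Theorem 1.** *For every $p\ge1$ there are positive constants $c,C,n_0$, depending only on $p$, such that for every continuous $F$ and all $n\ge n_0$,*
$$ER_n\le C(\log n)^3,\qquad P\{R_n<c(\log n)^3\}\le C/\log n.\tag{1.4}$$
*Moreover, $c\le\liminf R_n/(\log n)^3\le C$ with probability one.*

**Theorem 2.** *With constants as above, let $F$ be continuous, $n\ge n_0$, $0\le m\le n$ and $\lambda=m(\log n)^2/n$. Then, for every $\delta>0$,*
$$ER(n,n+m)\le C(1+\lambda),\qquad P\{R(n,n+m)\le\delta(1+\lambda)\}\le C\delta.\tag{1.5}$$
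*If $N_\nu$ are positive integer-valued random variables, depending on the observations in any way, then $R(\nu\wedge N_\nu,\nu\vee N_\nu)$ is bounded in probability as $\nu\to\infty$ if and only if $(N_\nu-\nu)(\log\nu)^2/\nu$ is.*

Thus the order of $R_n$ is the same for all continuous $F$, singular ones included, although the law of $W_n^+$ depends on $F$ when $p>1$. Also, $o(n)$ new observations leave $W_n$ asymptotically unchanged, whereas new maximizers appear on the shorter scale $n/(\log n)^2$. We do not determine whether $R_n/(\log n)^3$ converges.

For $p=1$ and a single $n$, Birnbaum and Pyke (1958) showed that the maximizer is uniformly distributed. Whether the extrema of a random walk or Brownian motion stay in place under a perturbation is studied by Warren (1999) and by Vidmar and Warren (2024). Devroye, Lugosi and Neu (2013) bound the number of lead changes among perturbed experts by means of the set of near-leaders. Godrèche, Grandclaude and Luck (2010) compare lead changes with distinct leaders in growing networks. We know of no earlier determination of the order of $R_n$, even for $p=1$.

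The exponent has a simple heuristic explanation. The maximizer has rivals on about $\log n$ scales, and $m$ new observations upset each scale with probability about $(m/n)^{1/2}$. This suggests $(\log n)^2$ maximizers for each doubling of $n$.

The theorems are proved in section 3, from four lemmas in section 2. For the upper bounds, we count near-maximizers by adding points in their favour, and then use an exponential form of Sen's argument. For the lower bounds, we delete points to show that close rivals exist in many separate ranges of scales. These perturbations are Poisson analogues of the Cameron–Martin shift. The link between near-maximizers and instability is a theme of Chatterjee (2014).

## 2. Some preliminary results

Throughout, $c$ and $C$ are positive constants that depend only on $p$ and may change from line to line. The number $n$, which need not be an integer in Poisson statements, exceeds a bound depending only on $p$. Put
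$$L=\log n,\qquad \mu=nG,\qquad d(s,t)=\mu(D_s\triangle D_t),\qquad b(s,t)=1+d(s,t)^{1/2}/L,$$
and
$$g_\omega(t)=\sup_{s\in E^p}\frac{S_\omega(s)-S_\omega(t)}{b(s,t)},\qquad H_x(\omega)=|\{t\in T(\omega):g_\omega(t)\le x\}|.\tag{2.1}$$
Thus $g_\omega\ge0$, with equality at the maximizers.

Since the marginals are uniform, we may assume that no two points of a configuration agree in any coordinate. Each corner $t$ then has a unique *base*, consisting of the at most $p$ points that supply its coordinates. In particular, $|T(\omega)|\le|\omega|^p$.

Let $\Pi$ be a Poisson process with intensity $\mu$. The Mecke formula [Last and Penrose (2017, Chapter 4)] states that, for $f\ge0$,
$$E\sum_z f(\Pi\setminus z,z)=\int Ef(\Pi,z)\,\mu^k(dz),\tag{2.2}$$
where the sum is over ordered lists of $k$ distinct points of $\Pi$. Applied to bases $\beta$, with corners $t(\beta)$, it gives
$$E\sum_{t\in T(\Pi)}f(t,\Pi)=\int Ef(t(\beta),\Pi\cup\beta)\,\Lambda(d\beta),\tag{2.3}$$
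where the measure $\Lambda$ has total mass at most $\sum_{k=1}^p n^k/k!\le2n^p$.

If $\xi$ is a Poisson variable with mean at most $w$, and $w\ge L^2$, Bernstein's inequality gives
$$P\{|\xi-E\xi|>Lw^{1/2}\}\le2e^{-L^2/4}.\tag{2.4}$$
We call probabilities bounded by $Ce^{-cL^2}$ *negligible*. They remain so after integration against $\Lambda$.

For $0<r\le\mu(D_t)$, let $U_j(t,r)=\{y\in D_t:y_j>a\}$, where $a\ge0$ is the least number for which this set has $\mu$-mass $r$. Let $U(t,r)=\bigcup_jU_j(t,r)$. Since $D_t\setminus D_s=\bigcup_j\{y\in D_t:y_j>s_j\}$, we have
$$\mu(D_t\setminus D_s)>pr\ \Longrightarrow\ U_j(t,r)\cap D_s=\emptyset\ \text{ for some }j,\tag{2.5}$$
$$\mu(D_t\setminus D_s)<r\ \Longrightarrow\ D_t\setminus D_s\subset U(t,r).\tag{2.6}$$

**Lemma 2.1.** *For $x\ge1$ and $n/2\le k\le2n$, we have $EH_x(\omega_k)\le e^{Cx}$. Also, $EH_1(\Pi)\le C$.*

*Proof.* The second assertion follows from the first by conditioning on $|\Pi|$, using $H_1(\Pi)\le|\Pi|^p$ when $|\Pi|\notin[n/2,2n]$. Replacing $n$ by $k$ changes $b$ by a factor of at most 2, so we may take $k=n$. Since $H_x(\omega_n)\le e^{pL}$, we may also take $x$ to be an integer not exceeding $L$.

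(i) *Passage to $\Pi$.* Divide $(0,1]^p$ into cubes of side $1/(2p)$, and fix one of them, $Q=\prod_j(\alpha_j,\gamma_j]$. Put $Z_\omega(t)=\omega(D_t)-\mu(D_t)$. Call $t\in T(\omega)\cap Q$ *good for $\omega$* if
$$Z_\omega(s)-Z_\omega(t)\le x\,b(s,t)\quad\text{for all }s\in Q.\tag{2.7}$$
Every corner in $Q$ counted by $H_x(\omega_n)$ is good for $\omega_n$.

The number of good corners depends only on the points in
$$\Sigma=\{y:y_j\in(\alpha_j,\gamma_j]\text{ for some }j\},$$
and $G(\Sigma)\le\frac12$. The law of $\omega_n$ is that of $\Pi$ given $|\Pi|=n$. Hence the law of $\omega_n\cap\Sigma$ has, with respect to that of $\Pi\cap\Sigma$, a density at most
$$\max_iP\{\Pi(\Sigma^c)=i\}\big/P\{|\Pi|=n\}\le C.$$
It therefore suffices to bound the expected number of corners good for $\Pi$ by $e^{Cx}$.

(ii) *Adding points.* Given $t\in Q$, raise its coordinates in turn. Stop the $j$th as soon as the orthant has gained $\mu$-mass $x$ in that step, or the coordinate has reached $\gamma_j$. The resulting point $t^*\in Q$ satisfies $\mu(D_{t^*}\setminus D_t)\le px$. Call $\{j:t_j^*<\gamma_j\}$ the *type* of $t$.

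Let $K=20p^2$. We attach to $t$ the following windows $B$, with multiplicities $k_B$.

* For each $j$ in the type, the set gained in the $j$th step is an *outer* window, with $k_B=Kx$. It has mass $x$ and lies in $\{y_j>t_j\}$.
* For each $j\le p$ and each integer $v\ge0$ with $4^vL^2\le\mu(D_t)$, the set $U_j(t,4^vL^2)$ is an *inner* window, with $k_B=Kx2^v$.

An *addition* for $t$ is a list of distinct points having, in a fixed order of the windows, $k_B$ entries from each window $B$. Call $t$ a *candidate* if $\Pi$ contains an addition $z$ for $t$ such that $t$ is good for $\Pi\setminus z$.

The additions for $t$ have product measure $\prod_B\mu(B)^{k_B}$, and at most $\prod_B\Pi(B)^{k_B}$ of them lie in $\Pi$. Applying (2.2) separately to each length of list, we obtain
$$E|\{t\text{ good for }\Pi\}|\le E\sum_{t\text{ candidate}}\ \prod_B\big[\Pi(B)/\mu(B)\big]^{k_B}.\tag{2.8}$$

(iii) *Counting candidates.* Let $t$ be a candidate with addition $z$. By (2.7) for $\Pi\setminus z$ with $s=t^*$,
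$$\Pi(D_{t^*}\setminus D_t)\le K'x,\qquad K'=2p+1+pK.\tag{2.9}$$
Let $s$ be another candidate of the same type, with addition $z'$. Put $d=d(s,t)$ and $h=d^{1/2}/L$. Since $z\subset D_{t^*}$ and $b(s^*,t)\le1+h+p$, (2.7) gives
$$Z_\Pi(t^*)-Z_\Pi(s^*)\ge|z\setminus D_{s^*}|-px-x(1+h+p).$$
Adding the same inequality with $s$ and $t$ interchanged,
$$|z\setminus D_{s^*}|+|z'\setminus D_{t^*}|\le2x(2p+1+h).\tag{2.10}$$

Suppose that $h^2>4p$. By symmetry, assume $\mu(D_t\setminus D_s)\ge d/2$. As $px<d/4$, we have $\mu(D_t\setminus D_{s^*})>d/4$. Take the largest $v$ with $4^v\le h^2/(4p)$. By (2.5), some window $U_j(t,4^vL^2)$ misses $D_{s^*}$. The left side of (2.10) is then at least
$$Kx2^v>Kxh/(4p^{1/2})\ge5pxh.$$
The right side is at most $5pxh$, because $h\ge2$. This is a contradiction.

Hence $h^2\le4p$, and the right side of (2.10) is less than $Kx$. Every outer window of $t$ therefore meets $D_{s^*}$, so $t_j<s_j^*$ for $j$ in the common type. For the other $j$, $t_j\le\gamma_j=s_j^*$. Thus $t\le s^*$, and likewise $s\le t^*$. It follows that $D_s\subset D_{t^*}$ and
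$$D_{t^*}\setminus D_s\subset(D_{t^*}\setminus D_t)\cup(D_{s^*}\setminus D_s).$$
By (2.9), each $s_j$ is one of the $2K'x+1$ largest $j$th coordinates in $\Pi\cap D_{t^*}$. So there are at most $2^p(2K'x+1)^p\le e^{Cx}$ candidates in all.

(iv) *The weights.* By (2.9), the outer windows contribute at most $(K')^{pKx}\le e^{Cx}$ to the product in (2.8). Since $u\le e^{u-1}$, the inner windows contribute at most
$$\exp\int\phi_t\,d(\Pi-\mu),\qquad \phi_t=KxL^{-2}\sum_{j,v}2^{-v}1_{U_j(t,4^vL^2)}.$$
There are at most $L$ values of $v$, so
$$\phi_t\le Cx/L^2,\qquad\int\phi_t^2\,d\mu\le Cx^2L^{-2}\sum_{v,v'}2^{-|v-v'|}\le Cx^2/L.$$
Let $q=L/x\ge1$. By (2.3) and the formula $E\exp\int f\,d(\Pi-\mu)=\exp\int(e^f-1-f)\,d\mu$,
$$E\max_{t\in T(\Pi)\cap Q}e^{\int\phi_t\,d(\Pi-\mu)}\le\Big(E\sum_{t\in T(\Pi)\cap Q}e^{q\int\phi_t\,d(\Pi-\mu)}\Big)^{1/q}\le(2n^pe^{CL})^{1/q}\le e^{Cx}.$$
Together with (2.8) and (iii), this proves the lemma. Q.E.D.

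**Lemma 2.2.** *If $0\le m\le n/L^2$, then $ER(n,n+m)\le C$.*

*Proof.* Write $g_k=g_{\omega_k}$ and $\mathcal F_k=\sigma(Y_1,\dots,Y_k)$. By Lemma 2.1, there is a $\theta=\theta(p)$ such that
$$\Psi_k=E\sum_{t\in T(\omega_k)}e^{-\theta g_k(t)}\le C,\qquad n\le k\le2n.$$

Fix $Y_1,\dots,Y_k$ and $t$. For any $s$, the arrival of $Y_{k+1}$ changes the ratio in (2.1) by a variable with mean zero, absolute value at most 2, and variance at most $d(s,t)/[n\,b(s,t)^2]\le L^2/n$. Bounding $g_{k+1}(t)$ below by this one ratio and then optimizing over $s$, as in Sen's argument, we get
$$E\{e^{-\theta g_{k+1}(t)}\mid\mathcal F_k\}\le(1+CL^2/n)\,e^{-\theta g_k(t)}.$$
Thus $(1+CL^2/n)^{-k}e^{-\theta g_k(t)}$ is a non-negative supermartingale. For $\mathcal F_k$-measurable $t$ and $n\le k\le n+m$, the maximal inequality yields
$$P\{g_i(t)=0\text{ for some }i\in[k,n+m]\mid\mathcal F_k\}\le Ce^{-\theta g_k(t)}.$$

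Apply this to each corner at the first $k\ge n$ at which it belongs to $T(\omega_k)$. A corner is new at time $k>n$ only if its base contains $Y_k$. By exchangeability, such corners contribute at most $(p/k)\Psi_k$ to $\Psi_k$. Hence
$$ER(n,n+m)\le C\Big(\Psi_n+\sum_{k=n+1}^{n+m}\frac pk\Psi_k\Big)\le C.$$
Q.E.D.

We turn to the lower bounds. For an integer $J$ with $1\le J\le L^{1/3}$, put
$$\varepsilon=J^3/L,\qquad\rho=n^{1/(16J)}.\tag{2.11}$$
Then $1/L\le\varepsilon\le1$, and $\rho\ge\exp(L^{2/3}/16)$ exceeds any fixed power of $L$. Call $t\in M(\omega)$ *$r$-isolated* if
$$S_\omega(t)-S_\omega(s)>\varepsilon\,d(s,t)^{1/2}\quad\text{whenever } r\le d(s,t)\le r\rho^3.$$

**Lemma 2.3.** *If $n^{1/4}\le r\le n^{1/2}\rho^{-3}$, the expected number of $r$-isolated $t\in M(\Pi)$ with $\mu(D_t)\ge n^{2/3}$ is at most $Ce^{-cJ}$.*

*Proof.* In view of (2.3), fix a base $\beta$ whose corner $t$ has $\mu(D_t)\ge n^{2/3}$, and put $\omega=\Pi\cup\beta$. Let $U=U(t,r)$. Then $r\le\mu(U)\le pr$, $\beta\subset U$, and $D_t\setminus U$ is an orthant $D_{t'}$. With $V=\lceil L\rceil$ and $1\le v\le V$, define
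$$a_v=r\rho^{1+v/V},\qquad B_v=U_1(t',a_v),\qquad\phi=\frac{\delta\varepsilon}{J}\sum_{v=1}^Va_v^{-1/2}1_{B_v},$$
where $\delta=\delta(p)\le1$ is small. Here $\log(a_{v+1}/a_v)$ lies between $1/(32J)$ and $1/(16J)$. Summing geometric series, we find that $\phi<1$ and that, for every Borel set $B$,
$$\int_B\phi\,d\mu\le\frac{\delta\varepsilon}{J}\sum_v\frac{\min\{a_v,\mu(B)\}}{a_v^{1/2}}\le C\delta\varepsilon\,\mu(B)^{1/2}.\tag{2.12}$$

(i) *Deleting points.* Delete each point $y$ of $\Pi$ independently with probability $\phi(y)$. Let $\zeta$ be the deleted set, $\Pi'=\Pi\setminus\zeta$ and $\omega'=\Pi'\cup\beta$. If $\delta$ is small enough, (2.4) and (2.12) show that, except with negligible probability,
$$|\zeta|\le r^{1/2}\rho,\qquad\zeta(U(t,2^ir))\le\tfrac14\varepsilon(2^ir)^{1/2}\quad(2\le2^i\le2\rho^3),\tag{2.13}$$
$$|\omega'|\ge n-2Ln^{1/2},\qquad\Pi'(U)\le\mu(U)+L(pr)^{1/2}.\tag{2.14}$$
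Assume these inequalities, and suppose that $t$ is an $r$-isolated member of $M(\omega)$.

For any $s$, with $d=d(s,t)$, the deletion lowers $S(t)-S(s)$ by at most
$$\zeta(D_t\setminus D_s)+|\zeta|d/n.$$
The second term is at most $n^{-1/4}d^{1/2}\le d^{1/2}/(2L)$. By (2.6) and (2.13), the first term is

* zero, if $d<r$;
* at most $\frac12\varepsilon d^{1/2}$, if $r\le d\le r\rho^3$;
* at most $(d/\rho)^{1/2}\le d^{1/2}/(2L)$, if $d>r\rho^3$.

Consequently $g_{\omega'}(t)\le1$, and $S_{\omega'}(t)\ge S_{\omega'}(s)$ throughout the middle range.

Apply the last inequality to the orthant $D_s=D_{t'}\setminus B_v$, for which $d=\mu(U)+a_v$ is in the middle range. Writing $\psi_v(\pi)=[\pi(B_v)-a_v]/a_v^{1/2}$ for a configuration $\pi$, and using (2.14), we get
$$\psi_v(\Pi')\ge-CL(\rho^{-1/2}+n^{-1/4})\ge-1/L.$$
Up to a negligible term, the probability that $t$ is an $r$-isolated member of $M(\omega)$ is therefore at most $P\{\Pi'\in\Gamma\}$, where
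$$\Gamma=\{\pi:\ g_{\pi\cup\beta}(t)\le1,\ \ \psi_v(\pi)\ge-1/L\text{ for all }v\}.$$

(ii) *The likelihood ratio.* The process $\Pi'$ is Poisson with intensity $(1-\phi)\mu$. Its density with respect to the law of $\Pi$ is
$$e^{\int\phi\,d\mu}\prod_{y\in\pi}(1-\phi(y))\le\exp\Big\{-\frac{\delta J^2}{L}\sum_v\psi_v(\pi)\Big\},\tag{2.15}$$
which is at most $e^2$ on $\Gamma$.

Put $B_0=\emptyset$. Given $\Pi\cap B_{v-1}$, the count $\Pi(B_v\setminus B_{v-1})$ is Poisson with mean at least $ca_v/J$. Each of its values has probability at most $C(J/a_v)^{1/2}$. So, for fixed $\eta>0$ and large $n$, the conditional probability of $|\psi_v(\Pi)|\le\eta J^{-1/2}$ is at most $C\eta$. The probability that this occurs for at least $V/2$ values of $v$ is at most
$$2^V(C\eta)^{V/2}\le n^{-p-1},$$
if $\eta=\eta(p)$ is small enough.

Outside this event, on $\Gamma$, at least $V/2$ of the $\psi_v$ exceed $\eta J^{-1/2}$, because $1/L<\eta J^{-1/2}$. Then $\sum_v\psi_v\ge\frac12\eta LJ^{-1/2}-2$, and (2.15) is at most $C\exp(-cJ^{3/2})$. Hence
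$$P\{\Pi'\in\Gamma\}\le Ce^{-cJ}P\{g_{\Pi\cup\beta}(t)\le1\}+Cn^{-p-1}.$$
Integration against $\Lambda$ bounds the required expectation by $Ce^{-cJ}EH_1(\Pi)+C/n$, and Lemma 2.1 applies. Q.E.D.

Now let $\kappa(u)$, $u\ge0$, be a unit-rate Poisson counting process independent of the observations, and let $\Pi_u=\omega_{\kappa(u)}$. Then $\Pi_u$ is Poisson with intensity $uG$. Let $I(u,v)$ be the indicator of the event $M(\Pi_u)\cap M(\Pi_v)\ne\emptyset$.

**Lemma 2.4.** *For $m>0$ and $\lambda=L^2\min(1,m/n)$,*
$$EI(n,n+m)\le C\exp(-c\lambda^{1/6}).$$

*Proof.* We may assume $\lambda\ge1$. Take $J=\lfloor\lambda^{1/6}\rfloor$ in (2.11), so that $\varepsilon^2\le m/n$.

We first exclude small orthants. By (2.3) and (2.4), except with negligible probability, every corner of $\Pi_n$ with $\mu(D_t)<n^{2/3}$ has $S_{\Pi_n}(t)\le2Ln^{1/3}$. By Komlós, Major and Tusnády (1975), the process $W_k(\cdot,1,\dots,1)$ can be coupled with a Brownian bridge $W^o$ so that their uniform distance exceeds $Ck^{-1/2}\log k$ with probability at most $C/k$. Since $P\{\sup W^o\le a\}=1-e^{-2a^2}$, conditioning on $\kappa(n)$ gives
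$$P\{\sup S_{\Pi_n}\le2Ln^{1/3}\}\le CL^2n^{-1/3}.$$
So all $t\in M(\Pi_n)$ have $\mu(D_t)\ge n^{2/3}$, except with probability at most $Ce^{-cJ}$.

Apply Lemma 2.3 with $r=n^{1/4}\rho^{4(i-1)}$, $i=1,\dots,J$. Except with probability at most $CJe^{-cJ}$, every $t\in M(\Pi_n)$ has rivals $s_1,\dots,s_J$ such that, with $d_i=d(s_i,t)$,
$$n^{1/4}\le d_i\le n^{1/2},\qquad d_{i+1}\ge\rho d_i,\qquad S_{\Pi_n}(t)-S_{\Pi_n}(s_i)\le\sigma_i:=(md_i/n)^{1/2}.$$

Condition on $\Pi_n$, and fix such a $t$ and its rivals. The new points form an independent Poisson process $\xi$ with intensity $mG$. Put $f_i=1_{D_{s_i}}-1_{D_t}$. If $t\in M(\Pi_{n+m})$, then
$$\int\Big(f_i-\int f_i\,dG\Big)\,d(\xi-mG)\le\sigma_i,\qquad i=1,\dots,J.\tag{2.16}$$

Let $f_i'$ vanish on the sets $\{f_k\neq0\}$, $k<i$, and equal $f_i$ elsewhere. Those sets have total $\mu$-mass at most $2d_i/\rho$. The variables $\Xi_i=\int f_i'\,d(\xi-mG)$ are independent. The left side of (2.16) differs from $\Xi_i$ by a centred variable of variance at most
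$$\sigma_i^2(4/\rho+2d_i/n)\le C\sigma_i^2/\rho.$$
By Chebyshev's inequality, outside an event of probability at most $CJ/\rho$, (2.16) forces $\Xi_i\le2\sigma_i$ for all $i$.

Each $\Xi_i$ is a centred difference of independent Poisson variables, with variance at least $\sigma_i^2/2\ge n^{1/4}/(2L^2)$. By the Berry–Esseen theorem, $P\{\Xi_i>2\sigma_i\}\ge c$. The conditional probability that $t\in M(\Pi_{n+m})$ is thus at most
$$(1-c)^J+CJ/\rho\le Ce^{-cJ},$$
since $\log\rho\ge J^2/16$. It remains to sum over $t$ and use $E|M(\Pi_n)|\le EH_1(\Pi_n)\le C$. Q.E.D.

## 3. The proofs of Theorems 1 and 2

For $m\le n$, the interval $[n,n+m]$ is covered by at most $C(1+mL^2/n)$ intervals to which Lemma 2.2 applies. This gives the first inequality in (1.5). In particular, $ER(2^j,2^{j+1})\le Cj^2$ for large $j$. Summing over $j$, and using $R_{n_0}\le n_0^p$, gives the first inequality in (1.4).

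For the lower bounds we use the standard comparison of a range with the number of coincidences. Let $\tau$ be a finite measure carried by times $u$ with $1\le a\le\kappa(u)\le a'$. Choose a point of $M(\Pi_u)$ for each such $u$, and partition the times according to the point chosen. The Cauchy–Schwarz inequality gives
$$\Big(\int d\tau\Big)^2\le R(a,a')\iint I(u,v)\,\tau(du)\,\tau(dv).\tag{3.1}$$
Also, by Lemma 2.4, for every interval $A\subset[n,2n]$,
$$E\iint_{A\times A}I(u,v)\,du\,dv\le C|A|\int_0^\infty e^{-c(L^2w/n)^{1/6}}dw\le\frac{C|A|\,n}{L^2}.\tag{3.2}$$

*Proof of Theorem 2.* Since $R(n,n+m)\ge1$, in the second inequality of (1.5) we may assume that $\lambda\ge1$ and $\delta\ge1/(2L^2)$. Let $A=[n+m/3,\,n+2m/3]$. By Chebyshev's inequality, $n\le\kappa(u)\le n+m$ for all $u\in A$, except with probability at most
$$Cn/m^2\le CL^4/n\le C\delta.$$
Take $\tau$ to be Lebesgue measure on $A$. By (3.1), (3.2) and Markov's inequality,
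$$P\{R(n,n+m)\le2\delta\lambda\}\le C\delta+\frac{2\delta\lambda}{|A|^2}\cdot\frac{C|A|\,n}{L^2}\le C\delta.$$
This proves (1.5).

For random sample sizes, put $R_\nu^*=R(\nu\wedge N_\nu,\nu\vee N_\nu)$. Fix $a\ge1$, and let $m=\lfloor a\nu/(\log\nu)^2\rfloor$ with $\nu$ large. If $|N_\nu-\nu|\le m$, then $R_\nu^*\le R(\nu-m,\nu+m)$, whose mean is at most $Ca$. This proves the "if" assertion.

If $|N_\nu-\nu|>m$, then $R_\nu^*$ is at least the smaller of $R(\nu-m,\nu)$ and $R(\nu,\nu+m)$. Hence, by (1.5),
$$P\{|N_\nu-\nu|>m\}\le P\{R_\nu^*>a^{1/2}\}+Ca^{-1/2}.$$
Letting $\nu\to\infty$ and then $a\to\infty$ proves the "only if" assertion. Q.E.D.

*Proof of Theorem 1.* Let $\tau_j$ be the uniform probability measure on $[4^j,2\cdot4^j]$, and put
$$\Delta_{ij}=\iint I(u,v)\,\tau_i(du)\,\tau_j(dv).$$
For large indices, (3.2) and Lemma 2.4 give a constant $C_1=C_1(p)$ such that
$$E\Delta_{jj}\le C_1/j^2,\qquad E\Delta_{ij}\le C\exp(-ci^{1/3})\quad(i<j).\tag{3.3}$$
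Let $\chi_j$ be the indicator of $\Delta_{jj}\le2C_1/j^2$, so that $E\chi_j\ge\frac12$.

We need a quantitative form of the mixing property used by Sen. For $i<j$, split the arrivals up to time $4^j$ into $k=4^{j-i}/2$ successive batches, each of duration $2\cdot4^i$. The batches are independent and identically distributed, $\chi_i$ depends only on the first, and $\chi_j$ is symmetric in them. The conditional expectations of $\chi_j-E\chi_j$ given single batches are projections on mutually orthogonal subspaces, and they have equal variances. Each variance is therefore at most $1/k$, whence
$$|\operatorname{Cov}(\chi_i,\chi_j)|\le2^{1+i-j}.\tag{3.4}$$

Let $q$ be a large integer. By (3.3), (3.4), and the inequalities of Chebyshev and Markov, the following hold together with probability at least $1-C/q$:

* $\chi_j=1$ for at least $q/5$ of the integers $j\in(q/2,q]$;
* $\sum_{q/2<i<j\le q}\Delta_{ij}\le1/q$;
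* $\kappa(2^q)\ge1$ and $\kappa(2\cdot4^q)\le4^{q+1}$.

On this event, apply (3.1) to $\tau=\sum_{q/2<j\le q}\chi_j\tau_j$. Its total mass is at least $q/5$, and the double integral is at most $C/q$. Thus
$$R_{4^{q+1}}\ge cq^3.$$
Since $R_n$ is non-decreasing, the second inequality in (1.4) follows.

The Borel–Cantelli lemma along $n=2^{2^k}$, together with monotonicity, now gives $\liminf R_n/(\log n)^3\ge c$ almost surely, after decreasing $c$. Permuting the first $k$ observations changes $R_n$ by at most $k^p$. By the Hewitt–Savage zero–one law, the lower limit is therefore almost surely constant. By Fatou's lemma and (1.4), this constant is at most $C$. Q.E.D.
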